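# How Many Rounds of Interaction Does It Take to Beat Behavior Cloning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) is used to correct the compounding errors of behavior cloning (BC). Foster, Block and Misra (2024) showed that its worst-case advantage disappears for stationary policies but survives without parameter sharing. They asked which complexity measures govern offline and online IL for a given policy class. The surviving guarantee retrains after every episode, whereas practical systems retrain only between large batches of data.

We characterize the minimax regret for every class of deterministic decision rules used without parameter sharing, as a function of the number $K$ of rounds of interaction. With horizon $H$, dense rewards, unit recovery cost, $n$ demonstrations and $n$ annotated episodes, the regret is
$$H\cdot\min\Big\{1,\frac{Hd}{n}\Big\}\cdot\min\Big\{1,\frac{L}{K}\Big\}$$
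up to one logarithmic factor, for $K\lesssim\min\{n,H/\log(Hd)\}$. Here $d$ is the VC (Natarajan) dimension of the class and $L$ is its Littlestone dimension. Thus BC is optimal until there are more than $L$ rounds, after which interaction improves on it by the factor $K/L$. With unlimited rounds and a long horizon, the regret is $H\min\{1,L/n\}$ up to absolute constants. Linear dependence on the horizon requires polynomially many rounds even if the learner may share control with the expert during training.

## 1 Introduction

Imitation learning trains a policy from an expert's actions, without observing rewards. Offline methods such as behavior cloning fit a fixed set of demonstrations. One mistake can take the resulting policy to states the expert never visits, where it may keep making mistakes. Online methods such as DAgger (Ross et al., 2011) address this by running the current policy, asking the expert to annotate the visited states, and retraining.

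Foster et al. (2024) clarified when this helps. For stationary policies, no online method improves on BC uniformly over policy classes. Without parameter sharing, their variant of DAgger still gains a factor of the horizon. They left open the problem of characterizing the offline and online rates class by class.

Their comparison has two extremes: no interaction, and retraining after each episode. Practice lies in between. For example, Allshire et al. (2026) collect an hour or more of robot data per round and then run 75,000 training steps. Few rounds often suffice elsewhere in sequential decision making, including in bandits (Perchet et al., 2016). This motivates our question:

> *For a given policy class, how much can $K$ rounds of interaction improve on behavior cloning?*

### 1.1 Background: Imitation Learning with Limited Interaction

**Markov decision processes.** We consider episodic MDPs with horizon $H$, a finite action set $\mathcal A$, and unknown dynamics. Let $J(\pi)$ be the expected return of $\pi$. The total reward lies in $[0,R]$. The expert $\pi^\star$ is deterministic and *$\mu$-recoverable*:
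$$Q_h^{\pi^\star}(x,\pi_h^\star(x))-Q_h^{\pi^\star}(x,a)\le\mu\qquad\text{for all }h,x,a.$$
Regret never exceeds $\mu H$, and we assume $R\le\mu H$. The *dense case* has $r_h\in[0,1]$, $R=H$ and $\mu=1$.

**Policy classes.** A state is a pair $x=(z,u)$. The feature $z$ belongs to a countable set $\mathcal Z$, and $u\in\mathbb N$ is the rest of the state. The learner observes both. Given a class $\mathcal F\subseteq\mathcal A^{\mathcal Z}$ of decision rules, the expert belongs to $\Pi=\mathcal F^H$. That is, $\pi_h^\star(z,u)=f_h^\star(z)$ with $f_h^\star\in\mathcal F$. We exclude trivial classes by assuming $|\mathcal F|>|\mathcal A|$.

**Dimensions.** A set of features is *shattered* if each feature can be given two distinct actions so that $\mathcal F$ realizes every selection of one action per feature. The largest size $d$ of such a set is the Natarajan dimension, which equals the VC dimension when $|\mathcal A|=2$. We assume $d<\infty$.

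Now consider a complete binary tree whose internal nodes carry features and whose sibling edges carry distinct actions. It is shattered if every root-to-leaf path agrees with a rule in $\mathcal F$. The supremum $L$ of the depths of such trees is the Littlestone dimension (Littlestone, 1988; Daniely et al., 2015). We have $1\le d\le L\le\log_2|\mathcal F|$.

**The standard protocol.** The learner receives $n$ expert demonstrations and then runs at most $n$ episodes in $K$ rounds. At the start of each round it chooses a number of episodes and a policy for each. At the end of the round it receives the trajectories, with the expert's action at every visited state. Finally it outputs $\widehat\pi$. All of its policies may be randomized, history-dependent and outside $\Pi$. Define
$$\mathfrak M(n,K)=\inf_{\text{learner}}\ \sup_{\text{MDP},\ \pi^\star\in\Pi}\ \mathbb E\big[J(\pi^\star)-J(\widehat\pi)\big].$$

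The case $K=0$ is offline IL. The case $K=n$ is the online protocol of Foster et al. (2024), with demonstrations added. For finite classes, their upper bounds at these endpoints are $O(R\log|\Pi|/n)$ and $\widetilde O(\mu\log|\Pi|/n)$.

### 1.2 Contributions

| Access | Minimax regret | Range |
|---|---|---|
| Demonstrations only | $H\min\{1,Hd/n\}$ | $H\gtrsim1$ |
| $K$ rounds only | $H\min\{1,L/K\}$ | $K\log(nH)\lesssim H$ |
| Both | $H\min\{1,Hd/n\}\min\{1,L/K\}$ | $K\log(Hd)\lesssim H$ |
| Both, with $K=n$ | $H\min\{1,L/n\}$ | $L\log H\lesssim H$ |

*Table 1: Rates in the dense case, for every class $\mathcal F$ and $K\le n$, up to a factor $\log(n|\mathcal A|)$. The first row is the familiar rate of BC.*

1. **The value of $K$ rounds, for every class of decision rules.** Demonstrations determine the probability of leaving the expert's trajectory, through $d$. Rounds determine the cost of leaving it, through $L$. We prove that the minimax regret is the product of these two quantities. The closest earlier guarantee for combining demonstrations and interaction gives the minimum of an offline and an online bound (Li and Zhang, 2025).

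2. **The fully online rate.** At long horizons, the Littlestone dimension determines the rate up to absolute constants. Together with the first result, this answers the question of Foster et al. (2024) at long horizons for classes of the form $\mathcal F^H$.

3. **Lower bounds when the expert helps collect data.** Linear horizon dependence requires $\widetilde\Omega(H)$ rounds even if the expert can take over partway through an episode. It requires $\widetilde\Omega(\sqrt H)$ rounds under arbitrary shared control.

### 1.3 Paper Organization

Section 2 treats the standard protocol and Section 3 treats the stronger ones. Section 4 describes what remains open. Related work and full proofs are in the appendix.

**Notation.** The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and tildes hide logarithmic factors. A *mistake* is an action different from the expert's.

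## 2 Minimax Regret with $K$ Rounds of Interaction

Our main result is the following characterization.

**Theorem 2.1 (Minimax regret).** *For every class $\mathcal F$ and every $1\le K\le\min\{n,\,cH/\log(2Hd)\}$,*
$$\min\Big\{1,\frac{Hd}{n}\Big\}\min\Big\{R,\frac{\mu HL}{K}\Big\}\ \lesssim\ \mathfrak M(n,K)\ \lesssim\ \min\Big\{1,\frac{Hd\log(n|\mathcal A|)}{n}\Big\}\min\Big\{R,\frac{\mu HL}{K}\Big\}.$$
*The lower bound holds even for optimal experts.*

### 2.1 An Optimal Algorithm

An update that corrects on-policy mistakes can introduce new mistakes on the expert's own trajectories. We prevent this by restricting the predictors that the online learner may use. Call $g:\mathcal Z\to\mathcal A$ *safe* for $V\subseteq\mathcal F$ if
$$\nu(g\ne f_0)\le4\sup_{f\in V}\nu(f\ne f_0)\qquad\text{for every distribution }\nu\text{ and every }f_0\in V.\tag{1}$$

**Lemma 2.1 (Safe online learning).** *If $L<\infty$, then for every nonempty $V\subseteq\mathcal F$ there is a deterministic online learner that uses only safe predictors and makes at most $8L$ mistakes on any sequence labeled by a member of $V$.*

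This is a variant of the majority-vote learner of Hanneke, Livni and Moran (2021). We include a short proof based on their weighting idea. Our algorithm uses it as follows.

1. Let $V_h$ be the set of rules consistent with the demonstrations at step $h$. Start one safe learner for each $V_h$.
2. In each round, run the current predictors for $\lfloor n/K\rfloor$ episodes.
3. Update the learners on the episode of that round with the most mistakes.
4. After $K$ rounds, output the policy of a uniformly random round.

**Proposition 2.1 (Regret of the algorithm).** *Let $\bar\varepsilon=\min\{1,\,CHd\log(n|\mathcal A|)/n\}$. If $L<\infty$ and $1\le K\le n$, then*
$$\mathbb E\big[J(\pi^\star)-J(\widehat\pi)\big]\le\min\Big\{R\bar\varepsilon,\ \frac{8\mu HL}{K}\,\bar\varepsilon+\frac{16\mu HL}{n}\Big\}.$$
*For finite classes one may instead take $\bar\varepsilon=\min\{1,\,C\log|\Pi|/n\}$.*

### 2.2 Interpreting the Rate

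**When behavior cloning is optimal.** In the dense case, and in the range of Theorem 2.1, no algorithm with $K\le L$ rounds improves on BC by more than a logarithmic factor. Since $L\ge d$, a substantial worst-case gain requires more retraining rounds than the VC dimension of a single step's decision rule.

**Finite classes.** Proposition 2.1 gives
$$\mathfrak M(n,K)\lesssim\frac{\log|\Pi|}{n}\Big(\mu+\min\Big\{R,\frac{\mu\log|\Pi|}{K}\Big\}\Big).$$
This interpolates between the two bounds of Foster et al. (2024). For binary lookup tables it is tight up to absolute constants when $n\ge\log|\Pi|$ and $K$ is in the range of Theorem 2.1.

**Both sources of data are needed.** Without demonstrations, the regret is $\Omega(\min\{R,\mu HL/K\})$ whenever $K\log(2nH)\le cH$ (Appendix C.3). Combining the two sources can therefore be polynomially better than using the better one alone.

### 2.3 Unlimited Rounds and Consequences for the Horizon

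**Theorem 2.2 (Fully online IL).** *In the dense case, for every $\mathcal F$ and every $H\ge C$,*
$$H\min\Big\{1,\frac{\min\{L,H/\log H\}}{n}\Big\}\ \lesssim\ \mathfrak M(n,n)\ \lesssim\ H\min\Big\{1,\frac Ln\Big\}.$$

The upper bound is the classical DAgger guarantee with an optimal online learner. The lower bound shows that adversarial online complexity is unavoidable, although the MDP never changes. Combining the results above gives the horizon dependence for every $K$.

**Corollary 2.1 (Horizon dependence).** *Fix $\mathcal F$ with $L<\infty$. In the dense case, for $n\ge H\ge C$ and $1\le K\le n$,*
$$\mathfrak M(n,K)=\widetilde\Theta\Big(\frac Hn+\frac{H^2}{Kn}\Big),$$
*with constants depending on $\mathcal F$.*

Parameter sharing within blocks of time changes only the factor contributed by demonstrations.

**Corollary 2.2 (Partial parameter sharing).** *Split the horizon into $B$ equal consecutive blocks, and let the expert use one rule from $\mathcal F$ in each block. For $1\le K\le\min\{n,\,cB/\log(2Bd)\}$, the minimax regret is*
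$$\widetilde\Theta\Big(\min\Big\{1,\frac{Bd}{n}\Big\}\min\Big\{R,\frac{\mu HL}{K}\Big\}\Big).$$

### 2.4 Proving Theorem 2.1: Why Do the Two Factors Multiply?

For the upper bound, safety ensures that every iterate leaves the expert's trajectory with probability about $\varepsilon=Hd/n$ at most. In a large batch, the worst episode then has at least about $1/\varepsilon$ times the average number of mistakes. The worst episodes contain at most $8HL$ mistakes in total. Hence a typical iterate makes about $\varepsilon HL/K$ mistakes on average.

For the lower bound, the first half of the horizon contains about $Hd$ rare states. A mistake at one of them leads to a region that demonstrations never show. That region displays nodes of a Littlestone tree at every step, and moves deeper only after the learner has predicted well. Each round therefore reveals one new level. Spreading $K+1$ levels over about $K/L$ stages forces about $HL/K$ mistakes in the first unfinished stage.

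## 3 Lower Bounds When the Expert Can Take Control

In the standard protocol, the learner acts alone during its episodes. We now consider two stronger protocols. In both, an episode may depend on earlier rounds but not on other episodes in its own round. The final policy still acts alone.

- **Takeovers.** At any step, the learner may hand the rest of the episode to the expert. This includes the roll-in/roll-out scheme of Ross and Bagnell (2014) and teacher completion of student prefixes (C. Li et al., 2026).
- **Shared control.** At every step, the learner sees the expert's action before choosing its own. This is the model in the lower bounds of Foster et al. (2024). It includes takeovers, DAgger's expert mixing, and noise injection (Laskey et al., 2017).

Write $\mathfrak M^{\rm take}$ and $\mathfrak M^{\rm share}$ for the corresponding minimax regrets. Either protocol defeats the construction of Section 2.4, because the learner can enter the hidden region and let the expert traverse it. Different constructions are needed.

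### 3.1 Takeovers Do Not Improve the Horizon Dependence

**Theorem 3.1 (Lower bound with takeovers).** *In the dense case, for every $\mathcal F$ and every $1\le K\le cH/\log^2(2H)$,*
$$\mathfrak M^{\rm take}(n,K)\gtrsim\frac1{\log^4H}\cdot\min\Big\{1,\frac{Hd}{n}\Big\}\cdot\frac HK.$$

The construction reveals new material only after a mistake. It provokes mistakes using pools of rare states at every dyadic time scale. The learner can advance by tolerating a mistake, which costs a round, or by learning a pool, which costs episodes in proportion to the distance gained.

### 3.2 Shared Control Still Requires Polynomially Many Rounds

**Theorem 3.2 (Lower bounds with shared control).** *In the dense case, the following hold for every $\mathcal F$.*

*(a) If $1\le K\le cH/\log(2H)$, then*
$$\mathfrak M^{\rm share}(n,K)\gtrsim\frac1{\log H}\cdot\min\Big\{1,\frac{Hd}{n}\Big\}\cdot\frac H{K^2}.$$

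*(b) If $H\ge CL^3\log(2L)$, then $\mathfrak M^{\rm share}(n,n)\asymp H\min\{1,L/n\}$.*

Theorem 3.1 and part (b) show that Corollary 2.1 also holds with takeovers.

Under shared control, accurate play no longer proves that the learner knows anything. Our construction therefore checks *where* its mistakes fall. It advances only if the learner is mostly correct on common states and often wrong on rare ones. A first-time visitor cannot tell these apart, even with the expert's labels. A deployed policy, however, cannot avoid mistakes on the rare states.

## 4 Discussion

These results separate two resources that the offline/online distinction combines. Samples control how often errors begin to compound, and rounds control how far they compound. For realizable deterministic experts without parameter sharing, polylogarithmically many rounds leave the worst-case regret quadratic in the horizon under all three protocols.

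Three gaps remain.

- Under shared control, we have not determined the exact dependence on $K$. Our bounds are $1/K$ and $1/K^2$.
- The exact dependence on the class is open outside the ranges in Table 1, and under takeovers with limited rounds.
- We do not characterize arbitrary patterns of parameter sharing or stochastic experts.

Our algorithm is information-theoretic, and we make no claim of computational efficiency.

## Appendix A: Additional Related Work

**Offline versus online IL.** The horizon gap originates with Ross and Bagnell (2010) and Ross et al. (2011). Rajaraman et al. (2020, 2021) established minimax rates and a separation for tabular policies. For stationary autoregressive classes, Hanneke, Mehalel and Moran (2026), Z. Li (2026), and Altabaa et al. (2026) obtain horizon-free offline rates from combinatorial dimensions. Interaction also has benefits outside our setting, under noisy experts (Sriraman et al., 2026) or without policy realizability (Viano et al., 2026; Zhang et al., 2026).

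**Rounds and hybrid data.** Li and Zhang (2022) give upper bounds on samples and rounds for oracle-efficient online IL. Li and Zhang (2025) initialize an online learner with the policies consistent with demonstrations, as we do. They count annotations per state, and give an example in which their hybrid method beats two baselines. We know of no earlier minimax tradeoff between regret and rounds of expert annotation. Karbasi and Larsen (2024) prove a round lower bound of similar spirit for boosting.

**Techniques.** Lemma C.1 uses the rare-point argument of Ehrenfeucht et al. (1989), which Rajaraman et al. (2020, 2021) adapted to IL. Hiding states behind correct actions is the standard combination-lock idea from reinforcement learning.

## Appendix B: Technical Tools

**Lemma B.1 (Blumer et al., 1989; Natarajan, 1989).** *Suppose a family of events induces at most $\Gamma$ patterns on any $2n$ outcomes. Then the supremum of the probabilities of events missed by $n$ independent samples has expectation $O(\log(2\Gamma)/n)$. Moreover, $\mathcal F$ has at most $(N|\mathcal A|^2)^d$ restrictions to any $N$ features.*

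**Lemma B.2 (Standard tail bounds).** *If each of $N$ successive events has conditional probability at least $1/2$, then the probability that at most $N/4$ of them occur is at most $e^{-N/8}$. A binomial variable $Y$ with mean $a$ satisfies $\mathbb P(Y\ge t)\le(ea/t)^t$ and $\mathbb P(Y\le2a/3)\le e^{-a/18}$.*

An *anchor* is a feature together with a fixed action. Put $d'=\max\{1,d-1\}\ge d/2$ and $L'=\max\{1,L-1\}\ge L/2$.

**Lemma B.3 (Anchors).** *There is an anchor such that the rules agreeing with it shatter $d'$ features. For every finite $\lambda\le L'$, there is an anchor such that the rules agreeing with it shatter a tree of depth $\lambda$.*

**Proof.** If the relevant dimension is at least two, use one point of a shattered set, or the root of a shattered tree. Otherwise, $|\mathcal F|>|\mathcal A|$ gives two distinct rules that agree at some feature. Use that feature as the anchor. The two rules differ at another feature, which is shattered. ∎

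## Appendix C: Proofs from Section 2

### C.1 Upper Bounds

**Proof of Lemma 2.1.** For $U\subseteq V$, let $U_{z,y}=\{f\in U:f(z)=y\}$. Let $L(U)$ be the Littlestone dimension of $U$, with $L(\varnothing)=-1$. For nonempty $U$, let $s_U(z)$ maximize $L(U_{z,y})$ over $y$. At most one action preserves the dimension, so
$$y\ne s_U(z)\quad\Longrightarrow\quad L(U_{z,y})\le L(U)-1.\tag{2}$$

The learner keeps weights $\omega(U)$ on countably many nonempty sets, starting with unit weight on $V$. Its prediction $g(z)$ is the weighted plurality of the actions $s_U(z)$.

An *update* takes a distribution over examples $(z,y)$ with $y\ne g(z)$. It splits each weight $\omega(U)$ into pieces according to this distribution. A piece with $s_U(z)=y$ stays at $U$. Every other piece is divided by four and moved to $U_{z,y}$, or discarded if that set is empty.

The learner updates in two situations.

- After a mistake, it uses the point mass on the observed example.
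- While (1) fails for some $\nu$ and $f_0$, it uses the law of $(z,f_0(z))$ for $z\sim\nu(\cdot\mid g\ne f_0)$.

Let $f^\star\in V$ be the target. In both situations, $y=f^\star(z)$ with probability at least $3/4$. In the second, this follows from $\nu(f^\star\ne f_0)<\frac14\nu(g\ne f_0)$.

Consider the potentials
$$\Phi=\sum_U\omega(U),\qquad\Psi=\sum_{U\ni f^\star}\omega(U)\,4^{-L(U)}\le\Phi.$$
An action $y\ne g(z)$ receives at most half of the vote, so each update multiplies $\Phi$ by at most $5/8$. By (2), a piece with $y=f^\star(z)$ does not decrease its contribution to $\Psi$. Each update therefore multiplies $\Psi$ by at least $3/4$. After $t$ updates,
$$4^{-L}(3/4)^t\le(5/8)^t,$$
so $t\le8L$. Hence the learner always reaches a safe predictor, and it makes at most $8L$ mistakes. ∎

**Proof of Proposition 2.1.** Let $\rho_h$ be the law of the feature at step $h$ under the expert. Condition on the demonstrations and set
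$$\varepsilon=\min\Big\{1,\ 4\sum_{h=1}^H\sup_{f\in V_h}\rho_h(f\ne f_h^\star)\Big\}.$$
Lemma B.1 gives $\mathbb E\varepsilon\le\bar\varepsilon$ for either choice of $\bar\varepsilon$.

Fix a round $t$ and condition on the past. Let $X_t$ be the number of mistakes in one episode, and let $Y_t$ be the maximum over the $m=\lfloor n/K\rfloor$ episodes of the round. The first mistake occurs along the expert's trajectory. Thus (1) and a union bound give $\mathbb P(X_t>0)\le\varepsilon$. In particular, every iterate has regret at most $R\varepsilon$.

For $s\ge1$, put $p=\mathbb P(X_t\ge s)\le\varepsilon$. Then
$$\mathbb P(Y_t\ge s)=1-(1-p)^m\ge\frac{mp}{1+mp},$$
so $p\le(\varepsilon+1/m)\,\mathbb P(Y_t\ge s)$. Summing over $s$ gives $\mathbb EX_t\le(\varepsilon+1/m)\,\mathbb EY_t$.

Lemma 2.1 ensures that $\sum_tY_t\le8HL$. By the performance difference lemma, the regret in round $t$ is at most $\mu\,\mathbb EX_t$. The expected regret of a uniformly random iterate is therefore at most $8\mu HL(\varepsilon+1/m)/K$. Use $m\ge n/(2K)$ and average over the demonstrations. ∎

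### C.2 From Hard Gadgets to Regret

Put $T=\lfloor H/2\rfloor$. A *gadget* is a random reward-free MDP with $T$ steps, together with an expert. Each step is either a *probe* or a *blank*. A blank displays an anchor, ignores the action, and has an uninformative label. In the lower bounds we count mistakes only at probes.

The state coordinate $u$ records whether the step is a probe, the number of mistakes so far, and any other counters used. This makes each construction Markov.

Hidden variables are independent, and we may generate each one when it is first needed. An unread variable then keeps its original distribution given the past. We call the evaluation episode the *test* and treat it as round $K+1$.

A gadget is *$(m,K,j)$-hard* for a protocol if every learner with no demonstrations and at most $m$ episodes in $K$ rounds makes at least $j$ test mistakes with probability at least $7/8$. It is *one-bit* if each step uses a single probe feature, whose label is a fair choice between two actions.

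**Lemma C.1.** *Suppose a gadget is $(m,K',j)$-hard for one of the three protocols, with $K'\ge\min\{K,m\}$. Take $q=1$, or take $q=d'$ if the gadget is one-bit. If $qm\le d'T$, the minimax regret for that protocol is at least*
$$\frac14\min\Big\{1,\frac{qm}{16n}\Big\}\min\{R,\mu j\}.$$

**Proof.** At each of the first $T$ steps, give $d'$ shattered features independent fair labels. Call these $d'T$ step–feature pairs *gates*. Place $q$ independent copies of the gadget in the next $T$ steps. For a one-bit gadget, different copies use different shattered features. Lemma B.3 ensures that the expert belongs to $\Pi$.

Each episode is independently *marked* with probability $\eta=\min\{1,qm/(16n)\}$. A marked episode draws a uniform gate and a uniform copy. It displays the gate at the corresponding step, and runs the copy if and only if the action at the gate is a mistake. All other steps are blank. In particular, demonstrations never enter a copy.

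If $X$ is the number of mistakes, pay $\max\{R-\mu X,0\}$ at the last step. In the dense case, instead pay one at each step without a mistake. Either way, the expert is optimal and $\mu$-recoverable.

Condition on the test being marked. We use three bounds.

1. Its gate appears in training with probability at most $2n\eta/(d'T)\le1/8$. An unseen label is mispredicted with probability at least $1/2$. So the test enters its copy with probability at least $7/16$.
2. The expected number of online episodes that draw this copy is at most $n\eta/q\le m/16$. More than $m$ do so with probability at most $1/16$.
3. The probability that the test enters the copy, at most $m$ training episodes draw it, and the test makes fewer than $j$ mistakes is at most $1/8$.

For the third bound, a learner for the gadget can choose the test's copy in advance and simulate the gates and all other copies. At the start of a round it simulates the first halves of all episodes, which determines the gadget episodes to request. It stops if more than $m$ are needed in total. It uses at most $\min\{K,m\}$ nonempty rounds, so hardness applies.

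A marked test thus makes at least $j$ mistakes with probability at least $7/16-1/16-1/8=1/4$. This bounds the regret averaged over instances, and hence the worst-case regret. ∎

### C.3 The Lock

Fix an integer $1\le\lambda\le\min\{L',K+1\}$ and a tree of depth $\lambda$ from Lemma B.3. For each step $h$, draw an independent uniform root-to-leaf path
$$(z_{h,1},y_{h,1}),\dots,(z_{h,\lambda},y_{h,\lambda}).$$
Choose $f_h^\star$ to agree with this path and the anchor. Displaying $z_{h,\ell}$ and its label reads only the first $\ell$ choices on the path.

Set
$$G=\Big\lceil\frac{K+1}{\lambda}\Big\rceil,\qquad w=\Big\lfloor\frac{T}{4(K+1)}\Big\rfloor.$$
Divide time into $G$ *stages*, each with $2\lambda$ *windows* of $w$ steps. They fit because $G\lambda\le2(K+1)$. Any remaining steps are blank.

The *score* $s$ is the number of windows passed so far in the episode. A window in stage $i$ is *live* if $(i-1)\lambda\le s<i\lambda$. Its *level* is then $\ell=s-(i-1)\lambda+1$, and each of its steps $h$ displays $z_{h,\ell}$. A live window is *passed* if it contains at most $w/4$ mistakes. Other windows are blank and cannot be passed.

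If an episode ends with score at most $K<G\lambda$, consider the first stage in which it passes fewer than $\lambda$ windows. All $2\lambda$ windows of that stage are live. Therefore
$$\text{an episode with final score at most }K\text{ fails more than }\lambda\text{ live windows.}\tag{3}$$

**Lemma C.2.** *If $w\ge8\log(8(m+1)T)$, the lock is $(m,K,\lambda w/4)$-hard for the standard protocol.*

**Proof.** We show that, with probability at least $7/8$, every episode in every round $t\le K+1$ ends with score at most $t-1$.

Suppose this holds before round $t$, and condition on those earlier rounds. To violate it, an episode in round $t$ must pass a live window at score $t-1$. Let $\ell$ be the level of such a window. Earlier rounds displayed only levels below $\ell$ at its steps. The current episode has seen only other steps, and it receives nothing from other episodes in its round.

The labels in this window are therefore fresh fair choices. By Lemma B.2, the window is passed with probability at most $e^{-w/8}$. A union bound over at most $m+1$ episodes and $T$ windows per episode gives failure probability at most $1/8$.

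The test thus ends with score at most $K$. By (3), it makes at least $\lambda w/4$ mistakes. ∎

**Proof of Theorem 2.1.** For the lower bound, take $\lambda=\min\{L',K+1\}$, $m=d'T$ and $q=1$. The restriction on $K$ ensures the hypothesis of Lemma C.2, and
$$\lambda w/4\gtrsim H\min\{1,L/K\}.$$
Apply Lemma C.1 and use $R\le\mu H$.

For the upper bound, $K\le\min\{n,H\}$ implies $1/n\le\min\{1,H/n\}/K$. Proposition 2.1 then gives the result when $L<\infty$. If $L=\infty$, use any policy in $\Pi$ consistent with the demonstrations. Its rules are safe, so the same first-mistake argument bounds its expected regret by $R\bar\varepsilon$. ∎

Running the lock in every episode, with $m=n$ and the same rewards, gives the lower bound without demonstrations stated in Section 2.2. The matching upper bound follows from the proof of Proposition 2.1 with $V_h=\mathcal F$ and $\varepsilon=1$.

**Proof of Theorem 2.2.** Let $m=\min\{L',\lfloor cH/\log H\rfloor\}$. Build the lock with depth $m$ and round parameter $m$. By Lemma C.2 it is $(m,m,j)$-hard with $j\gtrsim H$. Lemma C.1 with $q=1$ gives the lower bound. Proposition 2.1 with $K=n$ gives the upper bound. ∎

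**Proof of Corollary 2.2.** For the lower bound, take the hard instances with horizon $B$ and recoverability $\mu H/B$. Replace each step by $H/B$ steps that display the same feature and record the actions. At the end of the block, choose one recorded action uniformly and apply the original transition. Average the final reward over the last such choice.

One action now affects the original transition with probability $B/H$, so the instance is $\mu$-recoverable. A learner for the original instance can simulate each block internally and obtain the same expected return. Theorem 2.1 gives the lower bound.

For the upper bound, run one safe learner per block. Update it on one mistake of the worst episode in that block, if there is one. We still have $\sum_tY_t\le B\cdot8L\cdot(H/B)=8HL$.

Apply (1) to the law of the first feature in the block at which the predictor errs along an expert trajectory, conditioned on such an error. This bounds the probability of an error in the block by four times the corresponding supremum over consistent rules. Since $2n$ trajectories contain at most $2nH$ features, Lemma B.1 gives $\mathbb E\varepsilon\lesssim Bd\log(nH|\mathcal A|)/n$. The rest of the proof of Proposition 2.1 is unchanged, and its last term is absorbed because $K\le\min\{n,B\}$. ∎

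## Appendix D: Proofs from Section 3

### D.1 Proof of Theorem 3.1

**Construction.** We build a one-bit gadget. Choose $W=2^k$ with $8(K+1)\le W<16(K+1)$, and set $\Lambda=\lceil C\log T\rceil$. Let $w$ be the largest multiple of $\Lambda$ with $(k+2)wW\le T$, and put
$$m=\Big\lfloor\frac{Ww}{112(k+1)\Lambda}\Big\rfloor.$$
The restriction on $K$ ensures that
$$w\ge\Lambda,\qquad w\gtrsim\frac{H}{K\log H},\qquad\frac{H}{\log^3H}\lesssim m\le T.$$

Divide time into $W$ windows. Each has $w$ *lock steps* and, for each $v\in\{0,\dots,k\}$, $w$ steps of type $v$. Every step has an independent fair label.

A *dyadic interval* has the form $I=\{a2^v+1,\dots,(a+1)2^v\}\subseteq\{1,\dots,W\}$. Its *pool* consists of the $|I|w$ type-$v$ steps in its windows. Distinct pools are disjoint. Split each pool into $\Lambda$ equal consecutive parts. An *exam* on $I$ probes one independent uniform step from each part, and is passed if there is no mistake.

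An episode consists of *segments*, the first starting at window $1$. A segment starting at window $s$ proceeds as follows, for as long as windows remain.

1. It probes all lock steps in window $s$. If there are more than $w/4$ mistakes, the lock is failed and the rest of the episode is blank.
2. Otherwise it gives exams on $I_1=\{s+1\},I_2,\dots$. Here $I_{i+1}$ is the longest dyadic interval that starts immediately after $I_i$ and has length at most $2|I_i|$.
3. The first failed exam ends the segment. A new segment starts in the window after that exam's interval.

All other steps are blank. By dyadic alignment, a segment has at most two exams of each length.

**What the learner can pass alone.** At the start of a round, call $I$ *familiar* if earlier rounds contain more than $|I|w/(2\Lambda)$ exams on it. If $I$ is not familiar, at most half of its pool has been read. Let $\theta_a$ be the fraction read in part $a$. The probability that the learner keeps control and passes the exam is at most
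$$\prod_{a=1}^{\Lambda}\frac{1+\theta_a}{2}\le(3/4)^\Lambda,$$
by the arithmetic–geometric mean inequality. Similarly, it keeps control and passes a lock unseen in earlier rounds with probability at most $e^{-w/8}$.

There are at most $m+1$ episodes and $3W$ locks and pools. By a union bound, neither event ever occurs, with probability at least $7/8$. We work on this event from now on.

Let $s_t$ be the last window whose lock is displayed in rounds $1,\dots,t$, with $s_t=1$ if there is none. Starting a new segment requires a mistake, so the learner must have kept control at all earlier steps. An episode in round $t$ therefore starts at most one segment beyond $s_{t-1}$.

**Counting useful exams.** Let $I^+$ be $I$ extended by the next $2|I|+1$ integers, so $|I^+|\le4|I|$. Call an exam on $I$ in round $t$ *charged* if $\max I^+>s_{t-1}$.

Each episode has at most seven charged exams of each length. At most three have $\max I\in[s_{t-1}-2|I|,\,s_{t-1}]$. Those with $\max I>s_{t-1}$ belong to at most two segments, which contribute at most four more.

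Call $I$ *paid* if it receives more than $|I|w/(2\Lambda)$ charged exams during training. Then
$$\sum_{I\text{ paid}}|I^+|\le4\cdot\frac{2\Lambda}{w}\cdot7m(k+1)\le\frac W2.\tag{4}$$

**Bounding progress.** Suppose $s_t>s_{t-1}$, and consider an episode in round $t$ that displays the lock at $s_t$. Its preceding segment starts at some $s\le s_{t-1}$ and has exams $I_1,\dots,I_i$.

If $i=1$, then $s_t\le s_{t-1}+2$. Otherwise the learner passed $I_1,\dots,I_{i-1}$ alone, so these intervals are familiar. Their extensions cover all windows in $(s,s_t]$, because $|I_i|\le2|I_{i-1}|$. If one of these extensions reaches beyond $s_{t-1}$, then all exams on that interval in earlier rounds were charged, and the interval is paid. In either case, all but at most two windows of $(s_{t-1},s_t]$ lie in extensions of paid intervals.

Now suppose the test fails no lock. Its last segment starts at or before $s_K$ and continues to window $W$, with every exam except possibly the last one passed. The same covering argument applies to $(s_K,W]$. Using (4),
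$$W\le1+2(K+1)+W/2<W,$$
a contradiction.

The test therefore fails a lock, and the gadget is $(m,K,w/4)$-hard with takeovers. Apply Lemma C.1 with $q=d'$. ∎

### D.2 Proof of Theorem 3.2

We keep the paths, stages, windows and score of Appendix C.3. We change which probes are displayed and how a window is passed.

For each step $h$, draw a hidden cutoff $\kappa_h$ uniformly from $\{1,\dots,2\lambda\}$. For each episode and step, draw an independent coin $\xi\sim\operatorname{Bernoulli}(p)$, where $p=1/(4m)$. In a live window at level $\ell$, step $h$ is

- a *common probe* displaying $z_{h,\ell}$, if $\kappa_h>\ell$;
- a *rare probe* displaying $z_{h,\ell}$, if $\kappa_h=\ell$ and $\xi=1$;
- blank otherwise.

The current state does not indicate whether its probe is rare or common. The transition may depend on this, since $\kappa_h$ is a parameter of the MDP.

Put $\gamma=wp/(2\lambda)$. A live window is passed if it contains at most $w/100$ mistakes, of which at least $\gamma/8$ are on rare probes. Property (3) still holds.

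**Lemma D.1.** *If $w\ge C\lambda m\log(2T)$, this gadget is $(m,K,\lambda w/100)$-hard under shared control.*

**Proof.** The hypothesis gives $m\le T$ and makes $\gamma$ a sufficiently large multiple of $\log(2T)$.

*Each round gains at most one unit of score.* As in Lemma C.2, suppose that episodes in every round $t'<t$ have score at most $t'-1$. Consider a live window at score $t-1$ in an episode of round $t$, and let $\ell$ be its level.

Earlier rounds compared its cutoffs only with levels below $\ell$. Given the past, each $\kappa_h$ is therefore either known to be below $\ell$, or equally likely to take each value in $\{\ell,\dots,2\lambda\}$. Given also that a probe is displayed, the probe is rare with probability
$$\frac{p}{p+2\lambda-\ell}\le\frac p\lambda.$$
The feature and the expert's action depend only on the path. They give no further information about whether the probe is rare. The bound thus continues to hold after conditioning on the learner's action being a mistake.

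Among the first $\lfloor w/100\rfloor$ mistakes in the window, the number on rare probes is dominated by a binomial variable with mean at most $wp/(100\lambda)=\gamma/50$. By Lemma B.2, the window is passed with probability at most $(8e/50)^{\gamma/8}\le2^{-\gamma/8}$. Hence the test ends with score at most $K$, except with probability $(m+1)T2^{-\gamma/8}$.

*The test makes enough rare mistakes.* Draw the coins for all $m$ possible training episodes in advance. For a window $I$ and a level $\ell$, let $U_{I,\ell}$ be the set of steps $h\in I$ such that $\kappa_h=\ell$, the test coin is one, and all training coins are zero.

The size of $U_{I,\ell}$ is binomial with mean $\gamma(1-p)^m\ge3\gamma/4$. It is at least $\gamma/2$, except with probability $e^{-\gamma/24}$.

Condition on all cutoffs and coins. At a step in $U_{I,\ell}$, training never displays level $\ell$ or any deeper level, so $y_{h,\ell}$ is unread. Suppose the test plays $I$ at level $\ell$ and $|U_{I,\ell}|\ge\gamma/2$. By Lemma B.2, it makes at least $\gamma/8$ rare mistakes there, except with probability $e^{-\gamma/16}$.

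There are at most $T^2$ pairs $(I,\ell)$. The total failure probability is therefore at most
$$(m+1)T2^{-\gamma/8}+2T^2e^{-\gamma/24}\le\frac18.$$
Outside this event, the test fails a live window only by making more than $w/100$ mistakes. By (3), it fails more than $\lambda$ such windows. ∎

For part (a), take $\lambda=1$, so the gadget is one-bit. We have $w\asymp H/K$, and Lemma D.1 allows an integer $m\ge1$ with $m\asymp H/(K\log H)$. Lemma C.1 with $q=d'$ gives
$$\mathfrak M^{\rm share}(n,K)\gtrsim\min\Big\{1,\frac{Hd}{Kn\log H}\Big\}\cdot\frac HK,$$
which implies the claim.

For part (b), let $m=\min\{L',\lfloor c(H/\log H)^{1/3}\rfloor\}$. The assumption on $H$ gives $m\asymp L$. Build the gadget with depth $m$ and round parameter $m$. Then $w\asymp H/m$, and Lemma D.1 shows that the gadget is $(m,m,j)$-hard with $j\gtrsim H$. Lemma C.1 with $q=1$ gives the lower bound, and Theorem 2.2 gives the upper bound. ∎
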